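# Auditing Differential Privacy without an Attack: The Exact Sample Complexity in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box audit should reject a false privacy claim while remaining valid for every mechanism that satisfies it. We determine, up to constant factors, how many runs this takes against the Gaussian mechanism in dimension $d$. Outside a sequence of critical noise levels, the answer is one of $d^{2/3},d^{4/5},d^{6/7},\dots$, according to the size of the violation. This holds for $\varepsilon$-DP, $(\varepsilon,\delta)$-DP, Rényi DP and $f$-DP. For $\varepsilon$-DP, the exponent is determined by the kernel Rényi divergence of order $\infty$. Learning an attack takes $\Omega(d)$ runs, so a violation can be proved with polynomially fewer runs than are needed to exhibit it.

## 1 Introduction

A differential privacy (DP) guarantee (Dwork et al., 2006) says that the output laws $p,q$ of a mechanism on adjacent datasets are hard to distinguish. An audit tests this statement from samples. Since the implementation is in doubt, the type I error must be controlled over all private pairs $(p,q)$. No such test is powerful against every violation (Gilbert and McMillan, 2018), so the question is how many samples it takes to catch natural ones. The basic example is a Gaussian mechanism in $\mathbb R^d$ that adds too little noise, with an unknown direction of leakage.

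Most audits find an attack and measure its success (Ding et al., 2018; Jagielski et al., 2020; Bichsel et al., 2021; Askin et al., 2025; Koskela, 2026). So do the lower confidence bounds on total variation of Michel et al. (2020). Kim et al. (2026) audit Rényi DP with error $\tilde O(\sqrt{d/n})$ over $d$-parameter critics, and show that this rate is optimal for estimating their objective uniformly. Haghifam et al. (2025) prove lower bounds on the reference data needed for membership inference.

Domingo-Enrich and Mroueh (2022) proposed to avoid the dependence on $d$ by estimating a regularized quantum Rényi divergence between kernel covariance operators. They tried their test on the Gaussian mechanism and left its power open. Later kernel audits use the maximum mean discrepancy, or MMD (Kong et al., 2024; González et al., 2025).

We find the optimal sample size over all valid audits. Our contributions are the following.

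- We attach to each privacy claim a sequence of thresholds $\infty=\Delta_0>\Delta_1\ge\Delta_2\ge\cdots$, converging to the largest sensitivity-to-noise ratio that the claim allows (Sections 2 and 3). If the true ratio lies in $(\Delta_j,\Delta_{j-1})$, the sample complexity of auditing is $\Theta(d^{2j/(2j+1)})$ (Theorem 2).
- We give a kernel audit that estimates the moments of an attack without learning the attack, and that is valid with no assumption on the mechanism (Section 4). With $d^{1-\Omega(1)}$ samples, it also catches every light-tailed mechanism that the inner-product attack would expose by a fixed margin (Theorem 3).
- We show that neither earlier approach reaches these rates. Attacks need $\Omega(d)$ samples, and the regularized kernel Rényi divergence with fixed regularization misses the violation even at the population level (Section 5).

The closest precedent is Kong and Valiant (2018), who estimate the accuracy of the best linear predictor with sample sizes of the form $d^{1-1/k}$. We borrow their idea of estimating polynomials of an object that cannot be learned. Their guarantees hold within a distributional model, whereas an audit must be valid outside any model. Our lower bound combines moment matching (Lepski et al., 1999; Cai and Low, 2011) with the hidden-direction construction of Diakonikolas et al. (2017).

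## 2 Framework

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_a$ for the $L^a$ norm of a random variable, $s_\#p$ for a pushforward, and $\Phi$ for the Gaussian CDF.

**Privacy claims.** We fix two adjacent datasets and identify a privacy notion with the pairs of output laws that it allows. The first two conditions below are the axioms of Kifer and Lin (2010).

**Definition 1 (Privacy claim).** A privacy claim is a class $\mathcal P$ of pairs $(p,q)$ of probability measures, each pair on some Euclidean space, such that:

1. $(Wp,Wq)\in\mathcal P$ for every $(p,q)\in\mathcal P$ and every Markov kernel $W$.
2. On each space, $\mathcal P$ is convex.
3. On each space, $\mathcal P$ is closed under weak convergence.
4. $\mathcal P$ contains a pair with $p\ne q$, and does not contain all pairs.

Sublevel sets of $f$-divergences, and their intersections, satisfy conditions 1–3. The definition therefore covers $(\varepsilon,\delta)$-DP with $\delta<1$ and $(\varepsilon,\delta)\neq(0,0)$. It also covers every nontrivial instance of Rényi DP (Mironov, 2017), concentrated DP and $f$-DP (Dong et al., 2022).

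**Audits.** An audit of level $\beta\in(0,1/2)$ is a possibly randomized test, based on $n$ independent samples from each of $p$ and $q$, that rejects with probability at most $\beta$ for *every* $(p,q)\in\mathcal P$ on $\mathbb R^d$. For $\Delta>0$, let
$$\mathcal G_d(\Delta)=\big\{\big(N(\mu,\sigma^2I_d),N(\mu',\sigma^2I_d)\big):\ \sigma>0,\ |\mu-\mu'|\ge\Delta\sigma\big\}.$$

**Definition 2 (Sample complexity).** $n^*(d,\Delta)$ is the least $n$ for which some audit of level $\beta$ rejects every pair in $\mathcal G_d(\Delta)$ with probability at least $1-\beta$.

**Moment thresholds.** A Gaussian pair with $|\mu-\mu'|=\Delta\sigma$ is equivalent under postprocessing to the pair
$$G_\Delta=\big(N(\Delta/2,1),\,N(-\Delta/2,1)\big)$$
on $\mathbb R$. It violates the claim exactly when $\Delta>\Delta_\infty:=\sup\{\Delta\ge0:G_\Delta\in\mathcal P\}$.

**Definition 3 (Moment thresholds).** Put $\Delta_0=\infty$. For $j\ge1$, let $\Delta_j$ be the supremum of the $\Delta\ge0$ for which some pair $(A,B)\in\mathcal P$ on $\mathbb R$ has the same first $2j$ moments as $G_\Delta$, in each component.

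**The kernel Rényi divergence.** For a kernel $K$ with feature map $\varphi$, let $\Sigma_p=\int\varphi(x)\varphi(x)^*\,dp(x)$. Building on Bach (2022), Domingo-Enrich and Mroueh (2022) define $D_{\alpha,\lambda}(\Sigma_p\|\Sigma_q)$ as the sandwiched Rényi divergence of order $\alpha$ between $\Sigma_p$ and $\Sigma_q+\lambda\,\mathrm{Id}$. For $\lambda=0$ and $\alpha=\infty$ it is
$$D_\infty(\Sigma_p\|\Sigma_q)=\log\inf\{c:\Sigma_p\le c\,\Sigma_q\}.$$

## 3 Properties of the moment thresholds

For polynomials $f,g$, write $F(A,B)=\int f\,dA+\int g\,dB$. We call $(f,g)$ a *certificate of degree $k$* if both degrees are at most $k$ and $F(A,B)\le0$ for every boundedly supported $(A,B)\in\mathcal P$ on $\mathbb R$. The proofs for this section are in Appendix A.

**Proposition 1 (Certificates and private imitations).** *For every privacy claim and every $j\ge1$:*

1. *We have $\Delta_\infty<\Delta_{j+1}\le\Delta_j<\infty$, and $\Delta_j\to\Delta_\infty$ as $j\to\infty$.*
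2. *If $\Delta>\Delta_j$, there is a certificate of degree $2j$ with $F(G_\Delta)=2$.*
3. *If $0<\Delta<\Delta_{j-1}$, some $(A,B)\in\mathcal P$ has the same first $2j-1$ moments as $G_\Delta$, and has bounded densities with respect to the two components of $G_\Delta$.*

Item 3 supplies one more moment than the definition of $\Delta_{j-1}$ does. This is why the upper and lower bounds will match. For the two most common claims, the thresholds can be computed.

**Proposition 2 (Explicit thresholds).**

1. *For $(\varepsilon,\delta)$-DP,*
$$\Delta_1=2\sqrt{\frac{\sinh^2(\varepsilon/2)+\delta}{1-\delta}}.$$
2. *For $\varepsilon$-DP, $\Delta_j$ is the unique positive solution of*
$$D_\infty\big(\Sigma_{N(\Delta/2,1)}\,\big\|\,\Sigma_{N(-\Delta/2,1)}\big)=\varepsilon,$$
*where the covariance operators are those of the kernel $(1+st)^j$ on $\mathbb R$. The sequence $\Delta_j$ is strictly decreasing, and $\Delta_j\sim\varepsilon/(2\sqrt j)$ as $j\to\infty$.*

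## 4 Estimating the moments of an attack from samples

Let $Z=(z,z')\sim p\otimes q$ and let $h(x,Z)$ be a measurable real function. Define
$$s(x)=\mathbb E_Z\,h(x,Z),\qquad c(x,x')=\mathrm{Cov}_Z\big(h(x,Z),h(x',Z)\big).$$
For example, if $h(x,Z)=K(x,z)-K(x,z')$, then $s$ is the MMD witness function. Since $s$ is a postprocessing, $F(s_\#p,s_\#q)>0$ for a certificate refutes the claim.

**The statistic.** Fix a certificate $f(t)=\sum_{r\le k}f_rt^r$, $g(t)=\sum_{r\le k}g_rt^r$, a scale $\tau\ge1$ and a constant $L\ge1$. Draw independent blocks $B_0,\dots,B_{k+1}$, each of $m$ samples from $p\otimes q$. Set
$$\hat s_l(x)=\frac1m\sum_{Z\in B_l}h(x,Z),\qquad \kappa=1+\frac{\tau}{\sqrt m},\qquad w(x)=\mathbf 1\{|\hat s_0(x)|\le L\kappa\},$$
$$T=\frac1m\sum_{(x,y)\in B_{k+1}}\sum_{r=0}^k\Big[f_r\prod_{l=1}^r w(x)\hat s_l(x)+g_r\prod_{l=1}^r w(y)\hat s_l(y)\Big].$$
The *moment audit* computes $J$ independent copies of $T$ and rejects if all of them exceed $1/2$.

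**Theorem 1 (Validity and power).** *Fix a certificate of degree $k\ge2$, a level $\beta$ and a constant $R\ge1$. There are $J,L,C_0$, depending only on these, such that the following hold whenever $\tau\ge1$ and $m\ge C_0\,\tau^{2k/(k+1)}$.*

1. *If $|h|\le\tau$, the moment audit has level $\beta$.*
2. *Let $h$ be bounded or not. Suppose that $F(s_\#p,s_\#q)\ge1$ and*
$$\|s(x)\|_{2k}\le R,\qquad\|h(x,Z)\|_{2k}\le R\tau,\qquad\|c(x,x')\|_k\le R\tau\tag{1}$$
*for independent $x,x',Z$, both when $x,x'\sim p$ and when $x,x'\sim q$. Then the audit rejects with probability at least $1-\beta/2$.*

In our applications $\tau\approx\sqrt d$ and $m\ll d$. Each $\hat s_l(x)$ is then dominated by noise of size $\sqrt{d/m}$. A product of $k$ independent copies is still unbiased, and averaging over $m$ points reduces its noise to $(d/m)^{k/2}/\sqrt m$. This is small once $m\gg d^{k/(k+1)}$.

That calculation cannot give validity, because a private mechanism may violate (1), and then $T$ need not concentrate. We prove instead that, for every mechanism, $T$ has probability bounded away from zero of not exceeding its conditional mean by much. The minimum of several copies is therefore conservative, as in the HulC method of Kuchibhotla et al. (2024). The proof is in Appendix B.

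## 5 Auditing differential privacy with sublinear samples

**The Gaussian mechanism.** The next theorem is our main result. The proofs for this section are in Appendix C.

**Theorem 2 (Exact sample complexity).** *Fix a privacy claim, a level $\beta\in(0,1/2)$, a ratio $\Delta>0$ and an integer $j\ge1$. There are $c,C>0$ such that, for all large $d$:*

1. *If $\Delta>\Delta_j$, then $n^*(d,\Delta)\le C\,d^{2j/(2j+1)}$. The audit runs in time $O(n^2d)$.*
2. *If $\Delta<\Delta_{j-1}$, then $n^*(d,\Delta)\ge c\,d^{2j/(2j+1)}$.*

*In particular,*
$$n^*(d,\Delta)=\Theta\big(d^{2j/(2j+1)}\big)\qquad\text{for }\ \Delta_j<\Delta<\Delta_{j-1}.$$

By Proposition 1, every violation $\Delta>\Delta_\infty$ is caught with an exponent below $1$, and the optimal exponent tends to $1$ as $\Delta\downarrow\Delta_\infty$. For $\varepsilon$-DP every exponent $2j/(2j+1)$ occurs. Away from the thresholds, $j$ is the least degree of a polynomial kernel whose divergence $D_\infty$ exceeds $\varepsilon$. The kernel Rényi divergence thus governs all audits of this mechanism, whether or not they use kernels.

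The case $j=1$ of item 2 applies to every fixed $\Delta$. Refuting $p=q$ takes only $O(\sqrt d)$ samples (Bai and Saranadasa, 1996), but refuting any positive privacy budget takes $\Omega(d^{2/3})$.

As an example, for $(1,0.005)$-DP we have $\Delta_\infty\approx0.48$ and $\Delta_1\approx1.05$. The two mechanisms that Domingo-Enrich and Mroueh (2022) reject for this claim have $\Delta\approx1.39$ and $\Delta\approx1.65$, as computed from the Rényi divergences they report. Both lie in the $d^{2/3}$ regime.

**General light-tailed mechanisms.** Let $\mu_p,\mu_q$ be the means of $p,q$. An adversary who knows them can use the inner-product score $s(x)=\langle\mu_p-\mu_q,x\rangle$, in the style of Homer et al. (2008) and Dwork et al. (2015). Let $\mathcal L_d(R,\eta)$ be the set of pairs on $\mathbb R^d$ such that:

- $\mathbb E\exp(|\langle u,x\rangle|/R)\le2$ under $p$ and under $q$, for every unit vector $u$;
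- $(s_\#p,s_\#q)$ is at distance at least $\eta$ from $\mathcal P$, measured by the larger of the two Lévy–Prokhorov distances.

**Theorem 3 (Sublinear audits beyond the Gaussian case).** *For every privacy claim and all $R,\eta>0$ there is $\gamma>0$ with the following property. For each $\beta$ and all large $d$, some audit of level $\beta$ with $n=O(d^{1-\gamma})$ rejects every pair in $\mathcal L_d(R,\eta)$ with probability at least $1-\beta$.*

The coordinates need not be independent and the covariances need not be known. The tail condition allows Laplace noise, anisotropic Gaussian noise and subsampled Gaussian mechanisms.

**Comparison with attacks.** Let $v$ be uniform on the unit sphere, and let $p_v,q_v=N(\pm\Delta v/2,I_d)$. For a test $S:\mathbb R^d\to[0,1]$ that is not almost everywhere $0$ or almost everywhere $1$, put
$$\Gamma_v(S)=\Phi^{-1}(\mathbb E_{p_v}S)-\Phi^{-1}(\mathbb E_{q_v}S).$$
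This is the Gaussian DP parameter that $S$ exhibits. The best attack has $\Gamma_v(S)=\Delta$.

**Proposition 3 (Attacks need linearly many samples).** *If $S$ is chosen from $n$ samples of each law, then*
$$\mathbb E|\Gamma_v(S)|\le\Delta\sqrt{\frac{n\Delta^2/2+2}{d-1}}.$$

Note that $|\mathbb E_{p_v}S-\mathbb E_{q_v}S|\le|\Gamma_v(S)|$. So at the sample sizes of Theorem 2, every learnable attack has vanishing advantage. For fixed $\delta>0$, the chance of finding an event that violates $(\varepsilon,\delta)$-DP tends to zero.

**Comparison with regularized kernel divergences.** The test of Domingo-Enrich and Mroueh (2022) for $(\varepsilon,\delta)$-DP has the null hypothesis $D_{\alpha,\lambda}\le\varepsilon$, with $\lambda=\delta e^{-\varepsilon}$. In high dimension this relaxed hypothesis is true even when privacy fails.

**Proposition 4 (Fixed regularization misses the violation).** *Let $K$ be a continuous kernel with $K(x,x)=1$, chosen independently of $v$. With probability at least $1-\Delta^2/(\lambda^2(d-1))$ over $v$,*
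$$D_{\alpha,\lambda}(\Sigma_{p_v}\|\Sigma_{q_v})\le0\quad\text{and}\quad D_{\alpha,\lambda}(\Sigma_{q_v}\|\Sigma_{p_v})\le0\qquad\text{for all }\alpha>1.$$
*Moreover, $\mathbb E\,\mathrm{MMD}^2(p_v,q_v)\le\Delta^2/(d-1)$.*

Ramdas et al. (2015) observed this decay of the MMD for specific kernels.

## 6 Conclusion

The cost of auditing the Gaussian mechanism is a power of the dimension, with an exponent in $[2/3,1)$ that is set by a one-dimensional moment problem. The case $\varepsilon=0$ gives the same rates for certifying, with no distributional assumptions, a lower bound on total variation.

Three questions remain. We do not determine the rate when $\Delta$ equals a threshold. For anisotropic noise, Theorem 3 matches the inner-product attack, which can be weaker than the optimal linear attack. Finally, our constants are large, especially the number of copies $J$, and a practical implementation would need to reduce them.

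## A Proofs of Section 3

Let $\mathrm{mom}_k(A,B)\in\mathbb R^{2k}$ list the first $k$ moments of $A$ and of $B$. Let $\mathcal M_k$ be the convex set of these vectors over boundedly supported pairs in $\mathcal P$. Clipping is a postprocessing, so the closure $\overline{\mathcal M}_k$ contains the vector of every pair in $\mathcal P$ with finite $k$-th moments. Call a pair *$k$-interior* if its vector lies in the interior of $\mathcal M_k$.

The Markov kernel $W_\rho(x,\cdot)=N(\rho x,1-\rho^2)$ maps $G_\Delta$ to $G_{\rho\Delta}$. Hence $G_\Delta\in\mathcal P$ if and only if $\Delta\le\Delta_\infty$. By conditions 1 and 4, $\mathcal P$ contains a pair of Bernoulli laws with distinct parameters $a_0,b_0$.

**Lemma 1.**

1. *If $k\ge2$, $\mathrm{mom}_k(G_\Delta)\in\overline{\mathcal M}_k$ and $0\le\Delta'<\Delta$, then $G_{\Delta'}$ is $k$-interior.*
2. *If $G_\Delta\in\mathcal P$, then it is $k$-interior for every $k$.*
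3. *If $j=1$, or if $G_\Delta$ is $(2j-2)$-interior, then $G_\Delta$ is $(2j-1)$-interior.*

*Proof.* If a pair $G$ is not $k$-interior, separation gives polynomials $f,g$ of degree at most $k$, not both constant, such that
$$F(A,B)\le F(G)\quad\text{for all }(A,B)\in\mathcal P\text{ with finite $k$-th moments.}\tag{2}$$
We contradict (2) in each case.

For item 1, take boundedly supported $(A_i,B_i)\in\mathcal P$ whose first $k$ moments converge to those of $G_\Delta$. Their second moments are bounded. So along a subsequence they converge weakly to a pair $(A,B)$ with means $\pm\Delta/2$, and in particular $A\ne B$. With $\rho=\Delta'/\Delta$, we have $F(W_\rho A_i,W_\rho B_i)\to F(G_{\Delta'})$.

Let $u$ be continuous with compact support. Let $\nu$ be a signed measure of mass zero with a bounded, compactly supported density. For small $t>0$, both $W_\rho(x,\cdot)\pm t\,u(x)\nu$ are Markov kernels. Apply them to $(A_i,B_i)$, use (2), and let $i\to\infty$. This gives
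$$\int u\,dA\int f\,d\nu+\int u\,dB\int g\,d\nu=0.$$
Distinct probability measures are linearly independent, so $\int f\,d\nu=\int g\,d\nu=0$. As $\nu$ is arbitrary, $f$ and $g$ are constant.

For item 2 with $\Delta=0$, repeat this argument with $\rho=0$ and with every $(A_i,B_i)$ equal to the Bernoulli pair. If $\Delta>0$, push $G_\Delta$ forward by $x\mapsto x+tu(x)$. By (2), the derivative of $F$ at $t=0$ vanishes for every $u$. The likelihood ratio of $G_\Delta$ is $e^{\Delta x}$, so $f'(x)e^{\Delta x}+g'(x)\equiv0$. This forces $f'=g'=0$.

For item 3, use (2) with $k=2j-1$. Map one atom of the Bernoulli pair to $y$ and the other to $0$. This shows that $a_0f(y)+b_0g(y)$ and $(1-a_0)f(y)+(1-b_0)g(y)$ are bounded above on $\mathbb R$. Their coefficients of odd degree $2j-1$ must vanish. Since $a_0\ne b_0$, both $f$ and $g$ have degree at most $2j-2$. For $j=1$ they are then constant, and for $j>1$ inequality (2) contradicts $(2j-2)$-interiority. $\square$

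**Lemma 2.** *If $A,B$ have finite exponential moments near zero and $\mathrm{mom}_k(A,B)\in\overline{\mathcal M}_k$ for all $k$, then $(A,B)\in\mathcal P$.*

*Proof.* A diagonal sequence in $\mathcal P$ converges to $(A,B)$ in every moment. The limit laws are determined by their moments, so the convergence is weak. Condition 3 applies. $\square$

***Proof of Proposition 1.*** The thresholds are nonincreasing by definition. Suppose that $\Delta_1=\infty$. Rescaling the matching pairs by $2/\Delta$ and letting $\Delta\to\infty$ puts the pair of point masses at $\pm1$ in $\mathcal P$. Every pair is a postprocessing of this one, which contradicts condition 4.

Lemma 1(2) at $\Delta_\infty$ and continuity of the moments give $\Delta_j>\Delta_\infty$. If $0\le\Delta<\inf_j\Delta_j$, then Lemma 1(1) and Lemma 2 give $G_\Delta\in\mathcal P$. This proves item 1.

If $\Delta>\Delta_j$, Lemma 1(1) shows that $\mathrm{mom}_{2j}(G_\Delta)\notin\overline{\mathcal M}_{2j}$. Separate strictly, add a constant to $f$, and rescale. This proves item 2.

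For item 3, choose $\Delta<\Delta''<\Delta_{j-1}$. By Lemma 1(1) and 1(3), a boundedly supported pair in $\mathcal P$ matches $2j-1$ moments of $G_{\Delta''}$. Apply $W_\rho$ with $\rho=\Delta/\Delta''$. The result matches $2j-1$ moments of $G_\Delta$. Its components are mixtures of Gaussians with bounded means and variance $1-\rho^2<1$, so their densities with respect to $N(\pm\Delta/2,1)$ are bounded. $\square$

***Proof of Proposition 2.*** For item 1, let $t=\tanh(\varepsilon/2)$ and $\Lambda=t^2+(1-t^2)\delta$. Let $a,b$ be densities of an $(\varepsilon,\delta)$-DP pair $(A,B)$. Put $\nu=(A+B)/2$ and $u=(a-b)/(a+b)$. The two privacy inequalities give $\int(|u|-t)_+\,d\nu\le(1-t)\delta$. Since $u^2\le t^2+(1+t)(|u|-t)_+$, we get $\int u^2d\nu\le\Lambda$.

If the pair matches two moments of $G_\Delta$, Cauchy–Schwarz gives
$$\frac{\Delta^2}4=\Big(\int x\,u(x)\,d\nu\Big)^2\le\Lambda\Big(1+\frac{\Delta^2}4\Big),\qquad\text{that is,}\qquad\frac{\Delta^2}4\le\frac{\Lambda}{1-\Lambda}.$$
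Equality is attained by the four-point pair of Kairouz et al. (2015). Let $A$ put masses $\big(\delta,(1-\delta)\frac{1+t}2,(1-\delta)\frac{1-t}2,0\big)$ on the points $(1,t,-t,-1)/\sqrt{\Lambda(1-\Lambda)}$, and let $B$ be its reflection. Simplifying $\Lambda/(1-\Lambda)$ gives the formula.

For item 2, call the divergence $\varepsilon_j(\Delta)$. The RKHS consists of the polynomials $u$ of degree at most $j$, and $\langle u,\Sigma_Au\rangle=\int u^2dA$. Hence $\varepsilon_j(\Delta)=2\log\|S_j\|$, where $S_j=e^{\Delta\partial}$ is the shift acting on these polynomials in $L^2(N(0,1))$. In the orthonormal Hermite basis, $S_j$ is upper triangular with entries
$$(S_j)_{a,a+i}=\frac{\Delta^i}{i!}\sqrt{\frac{(a+i)!}{a!}}.$$
For $\Delta>0$, the matrix $S_j^\top S_j$ has positive entries and is a principal submatrix of $S_{j+1}^\top S_{j+1}$. By Perron–Frobenius, $\varepsilon_j(\Delta)$ is strictly increasing in $j$ and in $\Delta$. It is continuous in $\Delta$ and runs from $0$ to $\infty$.

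If $\varepsilon_j(\Delta)>\varepsilon$, some $u$ has $\int u^2dA>e^\varepsilon\int u^2dB$ for every pair matching $2j$ moments. So no such pair is $\varepsilon$-DP.

Suppose instead that $\varepsilon_j(\Delta)<\varepsilon$, and write $G_\Delta=(A,B)$. By reflection symmetry, both $e^\varepsilon B-A$ and $e^\varepsilon A-B$ have positive definite Hankel matrices of moments up to order $2j$. By the truncated Hamburger theorem, these moments are those of positive measures $U$ and $V$, respectively. The pair $(U+e^\varepsilon V,\ e^\varepsilon U+V)/(e^{2\varepsilon}-1)$ is $\varepsilon$-DP and matches $2j$ moments of $G_\Delta$. This identifies $\Delta_j$.

Finally, $\|\partial\|=\sqrt j$ gives $\|S_j\|\le e^{\Delta\sqrt j}$. For $\Delta=c/\sqrt j$, evaluate $\langle u,S_ju\rangle$ at the unit vector $u$ that is constant on the top $\lfloor\sqrt j\rfloor$ indices. This gives $\liminf_j\|S_j\|\ge\sum_ic^i/i!=e^c$. Thus $\varepsilon_j(c/\sqrt j)\to2c$, and $\sqrt j\,\Delta_j\to\varepsilon/2$. $\square$

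## B Proofs of Section 4

The next lemma is a hypercontractive inequality with an additive error. It is tensorized in the manner of Bonami (1970).

**Lemma 3 (A constant chance of not overshooting).** *Let $U$ be a bounded, centered function of independent blocks $B_1,\dots,B_N$, and let $\mathbb E_l$ denote expectation over $B_l$ alone. Suppose that, given the other blocks, $U-\mathbb E_lU$ is a sum of $m$ independent copies of a centered variable $\xi_l$. Define the function of the other blocks*
$$b_l=\min\big\{\operatorname{ess\,sup}|\xi_l|,\ (m\,\mathbb E_l\xi_l^4)^{1/4}\big\},$$
*and let $b=\max_l\|b_l\|_4$. Then $\Pr(U\le2b)\ge 1/(64\cdot81^N)$.*

*Proof.* Let $\sigma_l^2=m\,\mathbb E_l\xi_l^2$. Then
$$\mathbb E_l(U-\mathbb E_lU)^4\le3\sigma_l^4+m\,\mathbb E_l\xi_l^4\le3\sigma_l^4+\max\{b_l^2\sigma_l^2,b_l^4\}\le(2\sigma_l+b_l)^4.$$
Therefore $\|U\|_{L^4(B_l)}\le3\|U\|_{L^2(B_l)}+b_l$.

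Let $V_l$ be the norm of $U$ taken first in $L^2(B_1,\dots,B_l)$ and then in $L^4(B_{l+1},\dots,B_N)$. By Minkowski's integral inequality, moving the $L^4(B_l)$ norm inside the $L^2(B_1,\dots,B_{l-1})$ norm can only increase $V_{l-1}$. So $V_{l-1}\le3V_l+b$. With $\sigma=\|U\|_2$, iteration gives
$$\|U\|_4\le3^N(\sigma+b).$$

If $\sigma\le b$, Chebyshev's inequality gives $\Pr(U\le2b)\ge3/4$. If $\sigma>b$, then $\|U\|_4\le2\cdot3^N\sigma$. Hölder's inequality and $\mathbb EU=0$ give
$$\frac{\sigma^3}{\|U\|_4^2}\le\mathbb E|U|=2\,\mathbb EU_-\le2\sigma\Pr(U<0)^{1/2}.$$
Hence $\Pr(U<0)\ge1/(64\cdot81^N)$. $\square$

***Proof of Theorem 1.*** Put $e_m=\kappa^k/\sqrt m+\sqrt{\tau/m}$. We have $\kappa^k/\sqrt m\le2^k(m^{-1/2}+\tau^km^{-(k+1)/2})$ and $2k/(k+1)>1$. So $e_m$ can be made as small as we wish by increasing $C_0$, uniformly in $\tau\ge1$.

*Validity.* Here $C$ may depend on the certificate and on $L$. Let $(p,q)\in\mathcal P$. Given $B_0$, the function $ws$ is a fixed bounded postprocessing. Independence of the blocks gives
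$$\mathbb E[T\mid B_0]=F\big((ws)_\#p,(ws)_\#q\big)\le0.\tag{3}$$
For every $x$ and $1\le l\le k$, we have $w(x)|\hat s_l(x)|\le L\kappa+|\hat s_l(x)-\hat s_0(x)|$. Hoeffding's inequality then gives
$$\|w(x)\hat s_l(x)\|_{4k}\le C\kappa,\tag{4}$$
uniformly in $x$, $p$ and $q$.

Apply Lemma 3, conditionally on $B_0$, to $U=T-\mathbb E[T\mid B_0]$ and the blocks $B_1,\dots,B_{k+1}$. For $l\le k$, the statistic $T$ is affine in $\hat s_l$, and
$$b_l\le\frac{2\tau}{m}\cdot\frac1m\sum_{(x,y)\in B_{k+1}}\sum_{r=l}^k\Big[|f_r|\prod_{l'\le r,\,l'\ne l}|w\hat s_{l'}|(x)+|g_r|\prod_{l'\le r,\,l'\ne l}|w\hat s_{l'}|(y)\Big].$$
By (4) and Hölder's inequality, the unconditional $L^4$ norm of $b_l$ is at most $C\tau\kappa^{k-1}/m\le Ce_m$. For the last block, (4) gives $\mathbb E\,b_{k+1}^4\le C\kappa^{4k}/m^3\le Ce_m^4$.

By Markov's inequality, with probability at least $1/2$ over $B_0$, the quantity $b$ of Lemma 3 is at most $Ce_m$. This is at most $1/4$ for large $C_0$. Together with (3),
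$$\Pr(T\le1/2)\ge c_k:=\frac1{128\cdot81^{k+1}}.$$
So $J=\lceil c_k^{-1}\log(1/\beta)\rceil$ gives level $\beta$. Note that $J$ does not depend on $L$.

*Power.* Now $C$ depends on the certificate and on $R$, but not on $L$. For $1\le r\le k$, let $x_1,\dots,x_m$ be the samples from $p$ in $B_{k+1}$, and put
$$T_r=\frac1m\sum_iw(x_i)\prod_{l=1}^r\hat s_l(x_i).$$
Write $s_i=s(x_i)$. Given $B_0$ and $B_{k+1}$, the mean of $T_r$ is $\bar T_r=\frac1m\sum_iw(x_i)s_i^r$, and its variance is
$$\frac1{m^2}\sum_{i,i'}w(x_i)w(x_{i'})\Big[\Big(s_is_{i'}+\frac{c(x_i,x_{i'})}m\Big)^r-(s_is_{i'})^r\Big].$$
By (1), Hölder's inequality and $\tau\le m$, a bracket with $i\ne i'$ has expected absolute value at most $C\tau/m$. Since $\|c(x,x)\|_k\le R^2\tau^2$, a bracket with $i=i'$ has expectation at most $C\kappa^{2k}$. Thus $\mathbb E|T_r-\bar T_r|\le Ce_m$.

Next, $\mathbb E\,\hat s_0(x)^2\le R^2\kappa^2$, so $\Pr(w(x)=0)\le R^2/L^2$. By Cauchy–Schwarz,
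$$\mathbb E\Big|\bar T_r-\int s^r\,dp\Big|\le\frac CL+\frac C{\sqrt m}.$$
The same bounds hold for $q$. Hence $\mathbb E|T-F(s_\#p,s_\#q)|\le C(1/L+e_m)$.

Choose first $L$ and then $C_0$ so that this is at most $\beta/(4J)$, with $C_0$ also large enough for validity. Each copy of $T$ is then at most $1/2$ with probability at most $\beta/(2J)$. A union bound finishes the proof. $\square$

## C Proofs of Section 5

### C.1 The upper bound

***Proof of Theorem 2(1).*** Let $k=2j$ and take the certificate of Proposition 1(2).

*Preprocessing.* Set aside $m_0=\lceil d^{3/5}\rceil$ samples from each law. Let $\bar x,\bar y$ be their means, and let $\hat\sigma^2$ be the sample variance pooled over both samples and all coordinates. Put
$$\hat D=|\bar x-\bar y|^2-2d\hat\sigma^2/m_0.$$
From each remaining sample subtract $(\bar x+\bar y)/2$, and add independent noise $N\big(0,(\hat D/\Delta^2-\hat\sigma^2)_+I_d\big)$. Then run the moment audit with
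$$h(x,(z,z'))=\tau\,\mathrm{sign}\langle x,z-z'\rangle,\qquad\tau=\sqrt{\pi d}/\Delta.$$
Given the samples set aside, the preprocessing is a Markov kernel. So the level is $\beta$ by Theorem 1(1). The sample size is $m_0+J(k+2)m=O(d^{k/(k+1)})$.

Now take a pair in $\mathcal G_d(\Delta)$, and let $D=|\mu-\mu'|^2$ and $v=(\mu-\mu')/\sqrt D$. All estimates below are uniform over $\mathcal G_d(\Delta)$. We have $\mathbb E\hat D=D$ and
$$\mathrm{Var}\,\hat D=O\big(\sigma^2D/m_0+\sigma^4d/m_0^2\big)=o(D^2).$$
Also $\hat\sigma^2/\sigma^2\to1$ in probability. So the new noise variance $\sigma'^2\ge\sigma^2$ satisfies $D/\sigma'^2\to\Delta^2$ in probability. The centering error has law $N(0,\sigma^2I_d/(2m_0))$.

Since $h$ is scale invariant, we may divide all samples by $\sigma'$. With probability $1-o(1)$, the preprocessed pair is then $N(u\pm\Delta'v/2,I_d)$, where
$$|u|^2\le\sqrt d,\qquad\langle u,v\rangle=o(1),\qquad\Delta'=\Delta+o(1).$$

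*Checking the power conditions.* For such a pair, $z-z'\sim N(\Delta'v,2I_d)$. Hence
$$s(x)=\tau\Big(2\Phi\Big(\frac{\Delta'\langle v,x\rangle}{\sqrt2\,|x|}\Big)-1\Big),\qquad|s(x)|\le\frac{\Delta'}{\Delta}\cdot\frac{\sqrt d}{|x|}\,|\langle v,x\rangle|.$$
Under either law, $|x|^2$ stochastically dominates $\chi^2_d$. So every fixed moment of $\sqrt d/|x|$, and hence of $s(x)$, is bounded for large $d$. Moreover $|x|/\sqrt d\to1$ in probability, and so $s(x)-\langle v,x\rangle\to0$ in probability. By uniform integrability, $F(s_\#p,s_\#q)\to F(G_\Delta)=2$.

Gebelein's inequality states that functions of two jointly Gaussian variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value. It gives
$$|c(x,x')|\le\tau^2\,\frac{|\langle x,x'\rangle|}{|x|\,|x'|}.$$
Since $|u|^2\le\sqrt d$, every fixed $L^a$ norm of $\langle x,x'\rangle$ is $O(\sqrt d)$. So $\|c(x,x')\|_k=O(\tau)$. Thus (1) holds with $R$ depending only on $k$ and $\Delta$. By Theorem 1(2), the power is at least $1-\beta/2-o(1)$. $\square$

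### C.2 The lower bound

At these sample sizes the mean shift is easy to detect, so a second moment computed against pure noise would diverge. We compute it against a Gaussian law that already contains a random shift.

***Proof of Theorem 2(2).*** Let $k=2j$, $n=\lfloor c\,d^{k/(k+1)}\rfloor$ and $N=2n$. Take $(A,B)$ from Proposition 1(3). For a unit vector $v$, postprocess this pair by
$$a\mapsto av+(I_d-vv^\top)\zeta,\qquad\zeta\sim N(0,I_d).$$
The resulting pair lies in $\mathcal P$. Let $P_v$ be the law of its $N\times d$ data matrix $X$, and let $P=\mathbb E_vP_v$ for uniform $v$. Define $P^0$ in the same way from $G_\Delta$. Then $P^0$ is a mixture of data laws from $\mathcal G_d(\Delta)$. It suffices to prove
$$\limsup_{d\to\infty}\|P-P^0\|_1\le\big(e^{Cc^{k+1}}-1\big)^{1/2},\tag{5}$$
with $C$ independent of $c$. Indeed, an audit with level $\beta$ and power $1-\beta$ requires $\|P-P^0\|_1\ge2(1-2\beta)$, which fails for small $c$.

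*Step 1: likelihoods.* Let $b\in\mathbb R^N$ have entries $\Delta/2$ on the rows from the first law and $-\Delta/2$ on the others. Put
$$\ell=|b|,\qquad\hat b=b/\ell,\qquad y=X^\top\hat b,\qquad\theta=\frac{\ell^2}{d+\ell^2}.$$
Then $\ell\to\infty$, $\ell^2=o(d)$ and $N\theta^k\le Cc^{k+1}$. Let $\pi$ be the standard Gaussian measure on $N\times d$ matrices. Then
$$\frac{dP_v}{d\pi}=e^{\ell\langle y,v\rangle-\ell^2/2}\,H(Xv-b),\qquad H(e)=\prod_{i=1}^N\rho_i(e_i).$$
Here $\rho_i$ is the density, with respect to $N(0,1)$, of $A$ or $B$ translated by $-b_i$.

Each $\rho_i$ is bounded, and its Hermite coefficients of orders $1,\dots,k-1$ vanish. Let $\mathbb E_r$ denote expectation when the pairs $(e_i,e_i')$ are independent standard Gaussian pairs with correlation $r$. By Mehler's formula, there is a constant $\chi$ such that
$$\mathbb E_r\,H(e)H(e')\le(1+\chi|r|^k)^N\le e^{\chi N|r|^k}.\tag{6}$$
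Our reference law $Q$ is the Gaussian measure with
$$\frac{dQ}{d\pi}=(1-\theta)^{d/2}e^{\theta|y|^2/2}.$$

*Step 2: truncation.* Fix $M\ge1$. Let $P^M\le P$ be obtained by replacing $H$ with $H_M(e)=H(e)\mathbf 1\{|\langle\hat b,e\rangle|\le M\}$. Under $P_v$, the entries of $Xv-b$ are independent and centered, with bounded variance. So the removed mass is at most $C/M^2$. With $S=\int(dP^M/dQ)^2\,dQ$, Cauchy–Schwarz gives
$$\|P-Q\|_1\le\frac C{M^2}+\Big(S-1+\frac{2C}{M^2}\Big)^{1/2}.\tag{7}$$

*Step 3: completing the square.* Let $v,v'$ be independent and uniform. Put $r=\langle v,v'\rangle$, $e=Xv-b$ and $e'=Xv'-b$. Then
$$S=\mathbb E_{v,v'}\,(1-\theta)^{-d/2}\,\mathbb E_\pi\Big[e^{\ell\langle y,v+v'\rangle-\ell^2-\theta|y|^2/2}H_M(e)H_M(e')\Big].$$
Complete the square in $y$ and use $\ell^2=d\theta/(1-\theta)$. This gives
$$S=\mathbb E_{v,v'}\Big[\omega(r)\,\tilde{\mathbb E}\,H_M(e)H_M(e')\Big],\qquad\omega(r)=(1-\theta^2)^{-d/2}\exp\Big(\frac{d\theta(r-\theta)}{1-\theta^2}\Big).\tag{8}$$
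Under $\tilde{\mathbb E}$, the vector $y$ has law $N\big(\frac{\ell(v+v')}{1+\theta},\frac{I_d}{1+\theta}\big)$. The matrix $X-\hat by^\top$ is independent of $y$ and has the same law as under $\pi$.

*Step 4: the inner expectation.* The laws of $(e,e')$ under $\tilde{\mathbb E}$ and under $\mathbb E_r$ differ only in the two coordinates $(\xi,\xi')=(\langle\hat b,e\rangle,\langle\hat b,e'\rangle)$. Under both laws these are independent of the orthogonal components. With $\Omega=\begin{pmatrix}1&r\\r&1\end{pmatrix}$ and $t=\ell(r-\theta)/(1+\theta)$, their laws are $N\big((t,t),\Omega/(1+\theta)\big)$ and $N(0,\Omega)$, respectively.

On the set $|\xi|,|\xi'|\le M$, the ratio of these two densities is at most
$$(1+\theta)\exp\Big(\frac{t(\xi+\xi')-t^2}{1+r}\Big)\le(1+\theta)\exp\Big(\frac{2M|t|-t^2}{1+r}\Big).$$
If $r\ge-1/2$, the last exponent is at most $4M\ell|r-\theta|$. If $r<-1/2$, then $|t|\ge\ell/4\ge2M$ for large $d$, and the exponent is nonpositive. Combine this with (6) and with $|r|^k\le2^k\theta^k+4^k(r-\theta)^2$ to get
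$$\tilde{\mathbb E}\,H_M(e)H_M(e')\le(1+\theta)\exp\Big(2^k\chi N\theta^k+4M\ell|r-\theta|+4^k\chi N(r-\theta)^2\Big).\tag{9}$$

*Step 5: the overlap.* Let $\psi(r)=\frac12\log(1-r^2)$. The density of $r$ is $c_d\,e^{(d-3)\psi(r)}$, where $c_d\sim\sqrt{d/(2\pi)}$. Let $\psi_\theta(r)=\psi(\theta)+\psi'(\theta)(r-\theta)$ be the tangent line at $\theta$. The weight in (8) is exactly $\omega(r)=e^{-d\psi_\theta(r)}$.

Since $\psi''\le-1$, we have $\psi(r)\le\psi_\theta(r)-(r-\theta)^2/2$. Also $\psi_\theta=O(\theta)$ uniformly on $[-1,1]$. Therefore
$$c_d\,e^{(d-3)\psi(r)}\,\omega(r)\le(1+o(1))\sqrt{\frac d{2\pi}}\;e^{-(d-3)(r-\theta)^2/2}.\tag{10}$$
Insert (9) and (10) into (8), and change variables to $\sqrt d\,(r-\theta)$. Because $\ell=o(\sqrt d)$ and $N=o(d)$, dominated convergence gives $\limsup S\le e^{Cc^{k+1}}$, with $C$ independent of $M$.

Letting $d\to\infty$ and then $M\to\infty$ in (7) gives $\limsup\|P-Q\|_1\le(e^{Cc^{k+1}}-1)^{1/2}$. The same argument applies to $P^0$ with $H=1$ and $\chi=0$, and gives $\|P^0-Q\|_1\to0$. This proves (5). $\square$

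### C.3 The remaining results

***Proof of Theorem 3.*** The tail condition gives $|\mu_p-\mu_q|\le2R$. So $(s_\#p,s_\#q)$ lies in the set $\mathcal K$ of pairs on $\mathbb R$ that are at distance at least $\eta$ from $\mathcal P$ and satisfy $\mathbb E\exp(|t|/(2R^2))\le2$ in both components. This set does not depend on $d$. It is weakly compact, and all moments are continuous on it.

By Lemma 2 and strict separation, each point of $\mathcal K$ has a certificate with $F=2$ there. By compactness, there are finitely many certificates $F_1,\dots,F_I$, of some common degree $k\ge2$, with $\max_iF_i\ge1$ on $\mathcal K$.

Let $h_0(x,Z)=\langle x,z-z'\rangle$, and let $h$ be $h_0$ clipped to $[-\tau,\tau]$, where $\tau=C_1\sqrt d\,\log^2d$. Run the moment audit with $h$ for each certificate at level $\beta/I$, and reject if any of them rejects. The level is $\beta$, and
$$n=O\big((d\log^4d)^{k/(k+1)}\big).$$

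Now take a pair in $\mathcal L_d(R,\eta)$. For $a\ge2$ and unit $u$, the tail condition gives $\|\langle u,x\rangle\|_a\le CRa$. Hence $\|\,|x|\,\|_a\le CRa\sqrt d$ and $\|h_0\|_a\le CR^2a^2\sqrt d$. Taking $a=3\log d$ shows that $\Pr(h\ne h_0)\le d^{-3}$ for large $C_1$. The audit makes $O(n^2)=o(d^2)$ evaluations of $h$. With probability $1-o(1)$, it therefore agrees with the audit that uses $h_0$.

For $h_0$, the function $s$ is the inner-product score, and $c(x,x')=x^\top(\mathrm{Cov}_p+\mathrm{Cov}_q)\,x'$. The covariance matrices have operator norm $O(R^2)$, so $\|c(x,x')\|_k=O(\sqrt d)$. Thus (1) holds with a constant depending only on $k$ and $R$. Theorem 1(2) gives power at least $1-\beta/2-o(1)$. Any $\gamma<1/(k+1)$ works. $\square$

For the last two proofs we use two standard facts about the unit sphere in $\mathbb R^d$ (Ledoux, 2001). If $G$ has mean zero, then $\mathbb EG^2\le\mathbb E|\nabla G|^2/(d-1)$. If $G$ is also $\Delta$-Lipschitz, then $\mathbb Ee^{tG}\le e^{t^2\Delta^2/(2(d-1))}$ for all real $t$.

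***Proof of Proposition 3.*** By the Neyman–Pearson lemma, $a\mapsto\Phi^{-1}(\mathbb E_{N(a,I_d)}S)$ is $1$-Lipschitz. So for fixed $S$, the function $v\mapsto\Gamma_v(S)$ is odd and $\Delta$-Lipschitz. Comparing the data with pure noise shows that its mutual information with $v$ is at most $n\Delta^2/4$. As in Russo and Zou (2016), the Donsker–Varadhan inequality gives, for all $t>0$,
$$t\,\mathbb E|\Gamma_v(S)|\le\frac{n\Delta^2}4+\log2+\frac{t^2\Delta^2}{2(d-1)}.$$
Optimizing over $t$ proves the claim. $\square$

***Proof of Proposition 4.*** Let $\Psi$ map $\mathbb R^d$ into the unit ball of a separable Hilbert space, and put $E(a)=\mathbb E\,\Psi(a+\zeta)$ with $\zeta\sim N(0,I_d)$. Then $\partial_iE(a)=\mathbb E[\zeta_i\Psi(a+\zeta)]$, so Bessel's inequality gives $\sum_i\|\partial_iE(a)\|^2\le1$. The map $v\mapsto E(\Delta v/2)-E(-\Delta v/2)$ is odd. Applying the Poincaré inequality to each of its coordinates gives
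$$\mathbb E_v\|E(\Delta v/2)-E(-\Delta v/2)\|^2\le\frac{\Delta^2}{d-1}.$$

With $\Psi=\varphi$, this is the MMD bound. With $\Psi=\varphi\varphi^*$ and the Hilbert–Schmidt norm, Markov's inequality gives $\|\Sigma_{p_v}-\Sigma_{q_v}\|\le\lambda$ with the stated probability. On this event, $\Sigma_{p_v}\le\Sigma_{q_v}+\lambda\,\mathrm{Id}$, and the same holds with $p_v$ and $q_v$ exchanged. The sandwiched Rényi divergence satisfies $D_\alpha(A\|B)\le0$ whenever $A\le B$ (Domingo-Enrich and Mroueh, 2022, Proposition 1), which finishes the proof. $\square$
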